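\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Tasks Does It Take to Learn a Loss Geometry?\\ Nearly Tight Bounds for Mirror-Descent Meta-Learning}
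\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Mirror-descent meta-learning looks for a distance-generating function under which new tasks are solved in few steps. This paper determines how many training tasks this requires, for convex losses on a known domain in $\R^d$ whose gradients lie in an unknown set. Once $T$ exceeds a polynomial in $d$, we learn from $T$ tasks a mirror map that matches the average-regret guarantee of the best mirror map using $\mathcal{O}(\rho)$ times as many steps, where $\rho=\min\{\sqrt d,\max\{1,d/\log T\}\}$. No meta-learner, whatever its architecture or computing power, can improve on this factor by more than $\mathcal{O}(\log 2\rho)$. Polynomially many tasks thus reduce the factor of roughly $d$ paid by linear preconditioning to $\sqrt d$. Essentially no further progress is possible until $T$ reaches $e^{\sqrt d}$, and a constant factor takes $e^{\Theta(d)}$ tasks. The upper bound represents near-optimal mirror maps as large-margin solutions of linear inequalities in a Hilbert space, so that a perceptron trains them with a global guarantee. The lower bound also applies to every model whose parameters fit in $T$ bits. For large $T$, it persists when each task is a single loss with exact gradients.
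\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{A}{ model} that must adapt to a new task from a few examples cannot afford many optimization steps. Meta-learning addresses this by using earlier tasks to design the optimizer. Optimization-based methods differ in how much of the optimizer they learn. MAML learns an initialization~\cite{MAML}, and later methods add a linear preconditioner~\cite{MetaSGD,MC}. Zhang, Li, and Giannakis~\cite{ZLG} go further and learn the entire distance-generating function (DGF) of mirror descent~\cite{NY}, whose conjugate they model by a neural network. They report faster adaptation, and prove that meta-training reaches a stationary point.

There is good reason to learn the DGF. A suitable one is minimax optimal for very general convex problems~\cite{SST,GSJ}, whereas the best linear preconditioner can need $d/\log d$ times more steps in dimension $d$~\cite{LD}. However, stationarity says nothing about how the learned DGF compares with the best one. The basic question is therefore open: \emph{how close to the best geometry can one get from $T$ tasks?}

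We answer this question for convex losses, up to one logarithmic factor. Closeness is measured by the factor by which the number of adaptation steps must grow to match the guarantee of the best DGF. The answer is
\begin{equation}\label{eq:rho}
\rho(d,T):=\min\Big\{\sqrt d,\ \max\Big\{1,\frac{d}{\log T}\Big\}\Big\}.
\end{equation}
The paper makes three contributions.
\begin{enumerate}
\item[C1.] \emph{Representation.} For every geometry and every $s\in[1,d]$, a DGF within a factor $\mathcal{O}(d/s)$ of the best solves a system of linear inequalities with margin $e^{-\mathcal{O}(s)}$, regardless of $d$ (Theorem~\ref{thm:margin}). Polynomials of degree $\mathcal{O}(s)$ attain the same factor, which gives a hierarchy leading from preconditioners to optimal mirror maps.
\item[C2.] \emph{Learning.} A meta-learner that sees only the gradients at its own iterates attains the factor $\mathcal{O}(\rho)$, for any number of adaptation steps (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}).
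\item[C3.] \emph{Impossibility.} Every meta-learner loses a factor $\Omega(\rho/\log2\rho)$ on some task distribution (Theorem~\ref{thm:lower}). So does every family of $2^T$ adaptation rules, however it is trained (Corollary~\ref{cor:size}).
\end{enumerate}

\textbf{Notation.} The Euclidean norm is $|\cdot|$, its unit ball is $\mathbb{B}$, and $\partial_g^2$ is the second derivative along a vector $g$. We write $\xi\sim\mathcal{N}(0,I_d)$, and $L^2$ for the space of functions with $\|f\|^2:=\E f(\xi)^2<\infty$. The symbols $c,c',c_1,c_2,n_0$ denote positive absolute constants.

\section{Preliminaries}
This section defines the learning problem and its benchmark, reviews related results, and explains why they leave the question open.

\subsection{Problem setup}
We use the online-within-online model of meta-learning~\cite{KBT,Denevi}. A \emph{task} is a sequence of convex losses $\ell^0,\ldots,\ell^{K-1}$ on $\R^d$. At step $k$, the learner picks $\phi^k$ and then receives $g^k\in\partial\ell^k(\phi^k)$. Its regret over a domain $\X$ is
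\[
\Reg_K:=\sum_{k=0}^{K-1}\ell^k(\phi^k)-\min_{x\in\X}\sum_{k=0}^{K-1}\ell^k(x).
\]
If all losses equal a single loss $\ell$, as in the adaptation loop of~\cite{ZLG}, the average iterate minimizes $\ell$ over $\X$ to within $\Reg_K/K$. Tasks are related through the set in which their gradients lie.

\begin{assumption}[Shared geometry]\label{as:geo}
The domain $\X\subset\R^d$ is compact and convex. All subgradients of all losses belong to a compact convex set $\G=-\G$ with $r\mathbb{B}\subset\G\subset\kappa r\mathbb{B}$, for some $r>0$ and $\kappa\ge1$.
\end{assumption}

A DGF is a bounded, lower semicontinuous, convex function $h:\X\to\R$. Its conjugate is $h^*(z):=\max_{x\in\X}\ip{x}{z}-h(x)$. Adaptation follows the dual form of mirror descent,
\begin{equation}\label{eq:md}
z^0=0,\qquad \phi^k\in\argmax_{x\in\X}\ \ip{x}{z^k}-h(x),\qquad z^{k+1}=z^k-\alpha g^k .
\end{equation}
Thus $\phi^k=\nabla h^*(z^k)$ whenever $h^*$ is differentiable. A learned initialization amounts to a linear term in $h$.

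We say that $h$ \emph{covers} $g$ if $h-\frac12\ip{g}{\cdot}^2$ is convex on $\X$. Since $h$ is continuous along segments, this is equivalent to
\begin{equation}\label{eq:mid}
\frac{h(x)+h(x')}{2}-h\Big(\frac{x+x'}{2}\Big)\ge\frac18\ip{g}{x-x'}^2,\qquad\forall x,x'\in\X .
\end{equation}
In particular, the vectors covered by $h$ form a symmetric convex set. Let $\cost(h):=\sup_\X h-\inf_\X h$. If $\cost(h)\le W$, $\alpha=\sqrt{2W/K}$, and $h$ covers $g^0,\ldots,g^{K-1}$, the standard analysis (Lemma~\ref{lem:md}) gives
\begin{equation}\label{eq:reg}
\Reg_K\le\sqrt{2WK}.
\end{equation}
Average regret $\epsilon$ then takes $2W/\epsilon^2$ steps, so the cost is proportional to the number of steps. Our benchmark is
\[
\Gamma^*(\X,\G):=\inf\{\cost(h):\ h\text{ covers every }g\in\G\}.
\]
This is the smallest range of a DGF that is $1$-strongly convex in the norm $\max_{g\in\G}\ip{g}{\cdot}$.

\begin{assumption}[Prior knowledge]\label{as:know}
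The meta-learner knows $\X$, $r$, and a number $\Gamma>\Gamma^*(\X,\G)$. It does not know $\G$.
\end{assumption}

The meta-learner receives $T$ independent tasks from an unknown distribution, and is tested on a further independent task. It is \emph{$A$-competitive} if, on every instance, its test regret is at most $\sqrt{2A\Gamma K}$ with probability at least $1/2$.

\subsection{Past works on learning the geometry}
When $\G$ is known, the theory is well developed. Srebro, Sridharan, and Tewari~\cite{SST} showed that mirror descent is nearly minimax optimal. For symmetric convex bodies, Gatmiry, Schneider, and Jegelka~\cite{GSJ} showed that the minimax regret is of order $\sqrt{\Gamma^*K}$ as $K\to\infty$. In that setting, $\Gamma^*$ is therefore a benchmark for all algorithms. They also compute a near-optimal DGF from oracles for $\X$ and $\G$, in time $\exp(\mathcal{O}(d^2\log d))$ for well-rounded sets. Levy and Duchi~\cite{LD} proved that unconstrained mirror descent with any fixed quadratic DGF has regret $\Omega(\min\{K,\sqrt{dK}\})$ when $\X$ is the $\ell_1$ ball and $\G$ is the cube, although $\Gamma^*=\mathcal{O}(\log d)$.

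When the geometry is learned, existing guarantees compare with restricted families. Examples are initializations, step sizes, and preconditioners~\cite{KBT,ARUBA,Denevi}, parameterized families of regularizers~\cite{Bandit}, and finite portfolios of mirror maps~\cite{GMS}. Lower bounds are available for learning an initialization~\cite{KBT,Saunshi}. We know of no earlier bounds on the number of tasks needed to compete with all DGFs.

\subsection{Key challenge}
A DGF is a function of $d$ variables, and~\eqref{eq:mid} constrains its second derivatives. Approximating a good DGF in value is thus of little use. The construction in~\cite{GSJ} controls second derivatives by Gaussian smoothing followed by local approximation on a grid. Such a grid has exponentially many points in $d$, so it does not reveal what a smaller budget can achieve.

A lower bound faces a different difficulty. It must hide more than $T$ unrelated pieces of information in $\G$, while one DGF of small cost covers all of them. When $T\gg d$, these pieces cannot occupy separate subspaces, and their interactions must be controlled at every scale.

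\section{Learning loss geometries from \texorpdfstring{$T$}{T} tasks}
The idea is to smooth the best conjugate $h^*$ with a Gaussian whose covariance is built from observed gradients. This preserves smoothness along $\G$ and changes the cost by a constant factor. Within $\sqrt s$ standard deviations of the origin, the smoothed function is learnable from $e^{\mathcal{O}(s)}$ examples. A quadratic term, which is a linear preconditioner, makes the rest of the dual space irrelevant at the price of a factor $d/s$. Proofs appear in the appendices.

\subsection{Near-optimal mirror maps from linear inequalities}
Call $\Sigma\succ0$ \emph{admissible} if it is a convex combination of matrices $gg^\top$ with $g\in\G$. Given such a $\Sigma$, we pass to \emph{normalized coordinates}. First translate $\X$ so that it contains $0$. Then map
\[
x\mapsto\Gamma^{-1/2}\Sigma^{1/2}x,\qquad g\mapsto\Sigma^{-1/2}g,
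\]
and divide all DGFs by $\Gamma$. This preserves~\eqref{eq:mid}, and leaves us with $\Sigma=I_d$ and $\Gamma=1$. A vector $g$ is \emph{short} if $|g|^2\le7d$ in these coordinates.

Fix $s\in[1,d]$. Let $\Z:=\sqrt s\,\mathbb{B}$, and let $\sigma(z):=\max_{x\in\X}\ip{x}{z}$. To each $f\in L^2$, associate the function $\psi_f(z):=\E f(z+\xi)$ and the DGF
\begin{equation}\label{eq:hf}
h_f(x):=\frac{288\,d}{s}\,\max_{z\in\Z}\Big\{\ip{x}{z}-\psi_f(z)-\frac{20}{s}|z|^2\Big\},\qquad x\in\X .
\end{equation}
As a maximum of affine functions, $h_f$ is convex for every $f$. Consider the inequalities
\begin{subequations}\label{eq:cons}
\begin{align}
\psi_f(0)&\le5,\label{eq:ca}\\
\psi_f(z)&\ge\sigma(z),\quad\forall z\in\Z,\label{eq:cb}\\
\partial_g^2\psi_f(z)&\le8d/s,\quad\forall z\in\Z.\label{eq:cc}
\end{align}
\end{subequations}
The first two involve only the known domain. The third involves a gradient $g$.

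\begin{proposition}[Certificate]\label{prop:cert}
If $f$ satisfies~\eqref{eq:ca} and~\eqref{eq:cb}, then $\cost(h_f)\le1440\,d/s$. Moreover, $h_f$ covers every short $g$ for which~\eqref{eq:cc} holds.
\end{proposition}

For fixed $z$ and $g\neq0$, each inequality in~\eqref{eq:cons} defines a closed half-space of $L^2$. We write it as $\ip{f}{\nu}\ge b$ with $\|\nu\|=1$. One function of bounded norm lies well inside all these half-spaces.

\begin{theorem}[Dimension-free margin]\label{thm:margin}
Let Assumptions~\ref{as:geo} and~\ref{as:know} hold, and let $\Sigma$ be admissible. There is an $f_\circ\in L^2$ with $\|f_\circ\|\le6$ such that
\[
\ip{f_\circ}{\nu}\ge b+\eta,\qquad\eta:=\frac{e^{-s/2}}{s(s+2)},
\]
for every half-space in~\eqref{eq:cons} with $z\in\Z$ and short $g\in\G\setminus\{0\}$.
\end{theorem}

Truncating the Hermite expansion of $f_\circ$ shows what is gained by going beyond quadratics.

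\begin{corollary}[Polynomial mirror maps]\label{cor:poly}
Let Assumption~\ref{as:geo} hold and $\Gamma>\Gamma^*$. For every integer $s\in[1,d]$, there are an ellipsoid and a polynomial of degree at most $12s$ with the following property. The conjugate of the polynomial over the ellipsoid is a DGF that covers $\G$ and has cost at most $1440(d/s)\Gamma$.
\end{corollary}

When $s$ is below order $\sqrt d$, it is better to fix $f=\sigma$. This gives the expected play of Gaussian follow-the-perturbed-leader. The next bound combines the known smoothing analysis of that method~\cite{DBW,ALST} with a comparison between Gaussian width and $\Gamma^*$. Anisotropic perturbations are also studied in~\cite{Aniso}.

\begin{proposition}[Gaussian DGF]\label{prop:gauss}
In normalized coordinates, $h_{\mathrm{G}}(x):=3\sqrt d\,\sup_{z\in\R^d}\{\ip{x}{z}-\psi_\sigma(z)\}$ is a DGF of cost at most $5\sqrt d$ that covers every short $g\in\G$.
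\end{proposition}

\subsection{Algorithm design with a global guarantee}
Algorithm~\ref{alg} learns $\Sigma$ by the rank-one update used in ellipsoidal rounding~\cite{Khachiyan}, and learns $f$ by perceptron steps~\cite{Novikoff}. To \emph{correct} $f$ means to select a violated half-space $\ip{f}{\nu}\ge b$ and replace $f$ by $f+\eta\nu$. The \emph{Gaussian variant} of the algorithm uses $h_t=h_{\mathrm{G}}$ and omits all corrections. We set $W:=1440(d/s)\Gamma$ for Algorithm~\ref{alg}, and $W:=5\sqrt d\,\Gamma$ for its Gaussian variant.

\begin{algorithm}[t]
\caption{Perceptron meta-learning of a mirror map}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\X$, $r$, $\Gamma$, number of steps $K$, and $s\in[1,d]$.
\STATE Set $\Sigma=(r^2/d)I_d$ and $f=0$.
\FOR{$t=1,\ldots,T$}
\STATE In the coordinates normalized by $\Sigma$, correct $f$ until~\eqref{eq:ca} and~\eqref{eq:cb} hold.
\STATE Let $h_t$ be $h_f$, mapped back to the original coordinates.
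\STATE Run~\eqref{eq:md} on task $t$ with $h_t$ and $\alpha=\sqrt{2W/K}$.
\IF{a gradient $g$ of this run has $g^\top\Sigma^{-1}g>7d$}
\STATE Set $\Sigma\leftarrow(d\Sigma+gg^\top)/(d+1)$ and $f\leftarrow0$.
\ELSIF{a gradient of this run, once normalized, violates~\eqref{eq:cc}}
\STATE Correct $f$ using that inequality.
\ENDIF
\ENDFOR
\ENSURE $h_\tau$, with $\tau$ uniform on $\{1,\ldots,T\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded number of failures]\label{thm:upper}
Let Assumptions~\ref{as:geo} and~\ref{as:know} hold. On any sequence of tasks, Algorithm~\ref{alg} achieves $\Reg_K\le\sqrt{2WK}$ on all but $900\,d\log(e\kappa)\,e^{2s}$ tasks. Its Gaussian variant achieves $\Reg_K\le\sqrt{2WK}$ on all but $2d\log\kappa$ tasks.
\end{theorem}

\begin{corollary}[Guarantee on a new task]\label{cor:upper}
Let $T\ge(900\,d\log(e\kappa))^4$ and $K\ge1$. From $T$ independent tasks, one can learn a DGF for which mirror descent on a new task satisfies
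\[
\Reg_K\le c\sqrt{\rho(d,T)\,\Gamma K}
\]
with probability at least $1-T^{-1/2}$.
\end{corollary}

\begin{remark}[Form of the learned model]
Each correction adds to $\psi_f$ a multiple of $e^{\ip{z_i}{z}}$ or of $\ip{g_i}{z}^2e^{\ip{z_i}{z}}$. The learned potential is thus a one-hidden-layer network with at most $432e^{2s}$ neurons, plus a quadratic. The model of~\cite{ZLG} is likewise a network plus a quadratic. Here the weights need no sign constraints, because~\eqref{eq:hf} enforces convexity. Checking~\eqref{eq:cons} requires a global search over $\Z$, so our bounds concern the number of tasks and not the running time.
\end{remark}

\begin{remark}[Unknown $\Gamma$]
Proposition~\ref{prop:cert} holds whether or not $\Gamma>\Gamma^*$. Algorithm~\ref{alg} can therefore double a guess of $\Gamma$ and restart whenever it makes more than $432e^{2s}$ corrections with one $\Sigma$. If $D$ is the diameter of $\X$, then $r^2D^2/8\le\Gamma^*\le\kappa^2r^2D^2/2$. Starting from the lower end, there are $\mathcal{O}(\log(e\kappa))$ restarts, and the guess never exceeds $2\Gamma^*$.
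\end{remark}

\section{Limits of learning loss geometries}
In this section the meta-learner is arbitrary. It may be randomized, may read the training losses in full, and may adapt by any rule.

\subsection{Many unrelated tasks with one good mirror map}
Take a forest of $P$ complete $b$-ary trees, each with $n$ levels below its root. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Attach a vector $a_v\in\R^d$ to every node, and define
\[
x_v:=\sum_{u\preceq v}a_u,\qquad \X:=\conv\{x_v:\ v\text{ is a node}\}.
\]
A \emph{selection} $\Ss$ consists of one root-to-leaf path in each tree, called its \emph{spine}, together with any other children of spine nodes, called \emph{legs}. It defines the gradient set
\[
\G_\Ss:=\conv\big(n^{-1/2}\mathbb{B}\cup\{\pm a_u:u\in\Ss\}\big).
\]
Each tree will carry one task. A learner that has not seen this task must discover its spine level by level. In contrast, a DGF tailored to $\Ss$ handles all $P$ spines at logarithmic cost.

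\begin{proposition}[Forest geometry]\label{prop:forest}
Let $n,b\ge2$, and suppose that
\begin{equation}\label{eq:dim}
n\big(n\log(8b)+\log(2P)\big)\le10^{-4}d .
\end{equation}
There are vectors $a_v$ of norm at most $2$ with the following properties.
\begin{enumerate}
\item[i)] If $u\preceq v$, then $\ip{a_u}{x_v}\in[3/4,5/4]$. Otherwise $|\ip{a_u}{x_v}|\le1/8$. In particular, $\X\subset2\sqrt n\,\mathbb{B}$.
\item[ii)] For every unit vector $q$, each node has fewer than $d$ children $u$ with $|\ip{a_u}{q}|\ge3\sqrt{\log(8b)/d}$.
\item[iii)] Every selection $\Ss$ satisfies $\Gamma^*(\X,\G_\Ss)<c_2\log n$.
\end{enumerate}
\end{proposition}

Part iii) is the main step, since its bound does not depend on $P$. We obtain the DGF from a penalized regression of $x$ on the vectors $a_v$. The regression turns out to use only $\mathcal{O}(n^2)$ nodes, so an entropic penalty costs $\log n$ rather than $\log P$. Our union bounds over rooted subtrees follow model-based compressive sensing~\cite{BCDH}.

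\subsection{Lower bounds for every meta-learner}
\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge2$, and let $n\ge n_0$ be an integer. In each case below there is a domain $\X\subset\R^d$ with the following property. For every meta-learner that uses $T$ tasks, there is a task distribution satisfying Assumptions~\ref{as:geo} and~\ref{as:know}, with $\kappa=2\sqrt n$ and $\Gamma=c_2\log n$, on which the stated event has probability at least $0.9$.
\begin{enumerate}
\item[i)] \emph{Online losses.} If $n\le c_1\min\{\sqrt d,\,d/\log T\}$ and $K\ge n$, then $\Reg_K\ge\sqrt{nK}/16$. This holds even if the iterates may leave $\X$.
\item[ii)] \emph{One loss with exact gradients.} Let $n\le c_1\min\{(d/\log d)^{1/3},\,d/\log T\}$. Each task is a single convex loss $\ell$. If the learner obtains the value and subdifferential of the test loss at fewer than $n$ points of $\X$, its output $\phi\in\X$ satisfies $\ell(\phi)-\min_\X\ell\ge3/8$.
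\end{enumerate}
\end{theorem}

On these instances, the best DGF reaches any fixed accuracy in $\mathcal{O}(\log n)$ steps. Part i) shows that the factor $\rho$ in Corollary~\ref{cor:upper} is optimal up to $\mathcal{O}(\log2\rho)$. Part ii) shows the same for a single loss, at a fixed accuracy, whenever $\log T\ge d^{2/3}(\log d)^{1/3}$. Solving for $T$ reveals an abrupt transition.

\begin{corollary}[Task complexity]\label{cor:tasks}
Let $d$ be sufficiently large, and let $T(A)$ be the least $T\ge2$ for which an $A$-competitive meta-learner exists for every $K$, over instances with $\kappa\le d$. If $A\ge5\sqrt d$, then $T(A)=\mathcal{O}(d\log d)$. If $1440\le A\le c\sqrt d/\log d$, then
\[
\frac{c\,d}{A\log A}\ \le\ \log T(A)\ \le\ \frac{c'd}{A}.
\]
\end{corollary}

The same construction limits what a model of a given size can express.

\begin{corollary}[Model size]\label{cor:size}
In the setting of Theorem~\ref{thm:lower}.i), fix any family of at most $2^T$ deterministic adaptation rules, which may depend on $\X$ and $K$. There is a task distribution, with the same $\kappa$ and $\Gamma$, on which every rule in the family has $\Reg_K\ge\sqrt{nK}/16$ with probability at least $1/2$.
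\end{corollary}

For example, consider any network for $h^*$, including that of~\cite{ZLG}, whose parameters occupy polynomially many bits. On some geometry it loses a factor $\Omega(\sqrt d/\log d)$, even with unlimited data and globally optimal meta-training.

\section{Concluding remarks}
For convex losses on a known domain, the price of learning the geometry from $T$ tasks is the factor $\rho(d,T)$ in~\eqref{eq:rho}, up to a logarithm. A nonlinear mirror map learned from $\mathcal{O}(d\log\kappa)$ tasks already has a polynomially better worst-case guarantee than any linear preconditioner. Any further polynomial improvement requires a number of tasks exponential in a power of $d$, and Algorithm~\ref{alg} attains the right exponent.

Two gaps remain. One is the logarithmic factor between the upper and lower bounds. The other concerns a single loss with exact gradients and polynomially many tasks, for which we only place the optimal factor between roughly $d^{1/3}$ and $d^{1/2}$. Our upper bounds do not address nonconvex losses.

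\appendices

\section{Proofs of the representation results}
We work in normalized coordinates. Lemmas~\ref{lem:md}--\ref{lem:random} are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $\Psi(z):=\psi_f(z)+20|z|^2/s$, and fix $x\in\X$. By~\eqref{eq:cb},
\[
\ip{x}{z}-\Psi(z)\le-20|z|^2/s,\qquad\forall z\in\Z .
\]
By~\eqref{eq:ca}, the left side is at least $-5$ at $z=0$. Hence the maximum in~\eqref{eq:hf} lies in $[-5,0]$, and it is attained in $\frac12\Z$. This gives the bound on the cost. If $g$ is short and~\eqref{eq:cc} holds, then $\partial_g^2\Psi\le8d/s+40|g|^2/s\le288d/s$ on $\Z$. Lemma~\ref{lem:conj} now shows that $h_f$ covers $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
We first bound the normals of the half-spaces. The map $f\mapsto\psi_f$ is the real Segal--Bargmann transform~\cite{Bargmann}. For a unit vector $v$, define
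\[
p_z(\xi):=e^{\ip{z}{\xi}-|z|^2/2},\qquad p_{z,v}(\xi):=\big(\ip{v}{\xi-z}^2-1\big)p_z(\xi).
\]
A Gaussian change of measure gives $\psi_f(z)=\ip{f}{p_z}$. Differentiating twice gives $\partial_v^2\psi_f(z)=\ip{f}{p_{z,v}}$. Since $p_z^2=e^{|z|^2}p_{2z}$, we have
\begin{equation}\label{eq:norms}
\|p_z\|^2=e^{|z|^2},\qquad
\|p_{z,v}\|^2=e^{|z|^2}\E\big(\ip{v}{\xi+z}^2-1\big)^2\le e^{|z|^2}(|z|^2+2)^2 .
\end{equation}
The last step uses that the expectation equals $2+4\ip{v}{z}^2+\ip{v}{z}^4$. Thus the linear functionals in~\eqref{eq:ca} and~\eqref{eq:cb} have norm at most $e^{s/2}$. For short $g$, those in~\eqref{eq:cc} have norm at most $7d(s+2)e^{s/2}$.

Since $\Gamma^*<1$, some DGF $h_\circ$ with $0\le h_\circ\le1$ covers $\G$. Set $f_\circ:=h_\circ^*+2$, so that
\[
1\le\sigma+1\le f_\circ\le\sigma+2 .
\]
Lemma~\ref{lem:width} gives $\|f_\circ\|\le\sqrt{10}+2\le6$ and $\psi_{f_\circ}(0)\le\sqrt2+2\le4$. Jensen's inequality gives $\psi_{f_\circ}\ge\sigma+1$. Hence~\eqref{eq:ca} and~\eqref{eq:cb} hold with slack at least $1$.

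For $g\in\G$, Lemma~\ref{lem:md} yields
\[
f_\circ(z+tg)+f_\circ(z-tg)-2f_\circ(z)\le t^2,\qquad\forall z\in\R^d,\ t\in\R .
\]
This inequality survives averaging over Gaussian shifts of $z$. Therefore $\partial_g^2\psi_{f_\circ}\le1\le d/s$, and~\eqref{eq:cc} holds with slack at least $7d/s$. Each slack, divided by the norm of its functional, is at least $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Lemma~\ref{lem:round}, there is an admissible $\Sigma$ for which every $g\in\G$ is short. Let $\Pi$ be the projection of $L^2$ onto the Hermite polynomials of degree greater than $12s$. The degree-$j$ Hermite components of $p_z$ and $p_{z,v}$ are homogeneous in $z$, of degrees $j$ and $j-2$ respectively. For $z\in\Z$, \eqref{eq:norms} thus gives
\[
\|\Pi p_z\|\le2^{-12s}\|p_{2z}\|\le2^{-12s}e^{2s},\qquad
\|\Pi p_{z,v}\|\le2^{2-12s}\|p_{2z,v}\|\le2^{2-12s}(4s+2)e^{2s}.
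\]
Both bounds are at most $1/(6s)$. Put $f:=f_\circ-\Pi f_\circ$. Replacing $f_\circ$ by $f$ changes $\psi$ on $\Z$ by at most $1$, and changes $\partial_g^2\psi$ by at most $7d/s$. These changes are within the slacks found above, so $f$ satisfies~\eqref{eq:cons} for all $g\in\G$. Since $\psi_f$ is a polynomial of degree at most $12s$, Proposition~\ref{prop:cert} proves the claim. The prefactor in~\eqref{eq:hf} and the change of coordinates are absorbed into the polynomial and the ellipsoid.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We have $\psi_\sigma\ge\sigma$, and Lemma~\ref{lem:width} gives $\psi_\sigma(0)\le\sqrt2$. For $x\in\X$, the supremum defining $h_{\mathrm G}$ therefore lies in $[-\sqrt2,0]$. Hence $\cost(h_{\mathrm G})\le5\sqrt d$.

The gradient $\nabla\sigma$ exists almost everywhere and belongs to $\X$. Gaussian integration by parts gives
\[
\partial_g^2\psi_\sigma(z)=\E\big[\ip{g}{\nabla\sigma(z+\xi)}\,\ip{g}{\xi}\big].
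\]
For $g\in\G$, the first factor ranges in an interval of length $\sqrt8$, by Lemma~\ref{lem:width}. Subtracting the midpoint of that interval does not change the expectation. For short $g$, it follows that $\partial_g^2\psi_\sigma\le\sqrt2\sqrt{2/\pi}\,|g|\le3\sqrt d$. Apply Lemma~\ref{lem:conj} on $\R^d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}
By Lemma~\ref{lem:round}, $\Sigma$ stays admissible and changes at most $2d\log\kappa$ times. Consider a period during which $\Sigma$ is constant, and take $f_\circ$ from Theorem~\ref{thm:margin}. A correction is made only when $\ip{f}{\nu}<b\le\ip{f_\circ}{\nu}-\eta$. Hence
\[
\|f+\eta\nu-f_\circ\|^2=\|f-f_\circ\|^2+2\eta\ip{f-f_\circ}{\nu}+\eta^2\le\|f-f_\circ\|^2-\eta^2 .
\]
The period starts at $f=0$. It therefore contains at most
\[
36/\eta^2=36s^2(s+2)^2e^s\le432e^{2s}
\]
corrections. In particular, line 3 always terminates.

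Suppose that a task triggers neither line 7 nor line 9. By Proposition~\ref{prop:cert}, $h_t$ has cost at most $W$ and covers every gradient of that run. Thus~\eqref{eq:reg} holds. The number of other tasks is at most
\[
(2d\log\kappa+1)(432e^{2s}+1)\le900\,d\log(e\kappa)\,e^{2s}.
\]
For the Gaussian variant, Proposition~\ref{prop:gauss} gives~\eqref{eq:reg} on every task that leaves $\Sigma$ unchanged. This proves Theorem~\ref{thm:upper}.

Now let the tasks be independent and identically distributed, and let $N$ bound the number of failures. Since $h_t$ depends only on earlier tasks, it fails on the test task with the same probability as on task $t$. Hence
\begin{equation}\label{eq:batch}
\Pr(h_\tau\text{ fails on the test task})=\frac1T\sum_{t=1}^T\Pr(h_t\text{ fails on task }t)\le\frac NT .
\end{equation}
Take $s=\min\{d,(\log T)/8\}$. The assumption on $T$ ensures that $s\ge1$, and that $N\le\sqrt T$ for both variants. The variant with the smaller $W$ has $W\le11520\,\rho(d,T)\Gamma$. This proves Corollary~\ref{cor:upper}. \qed

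\section{Proof of Proposition~\ref{prop:forest}}
Call a nonempty set $U$ of nodes a \emph{stem} if it contains the parent of each of its non-root nodes. Define
\[
\mu(U):=|U|/n+\#\{\text{roots in }U\}.
\]
Lemma~\ref{lem:random} supplies vectors that satisfy ii), and such that for all nodes $u$ and stems $U$,
\begin{equation}\label{eq:good}
\big||a_u|^2-1\big|\le\frac18,\qquad
\Big|\sum_{v\in U}a_v\Big|\le\sqrt{|U|}+\frac{\mu(U)}{50},\qquad
\sum_{v\in U\setminus\{u\}}\ip{a_u}{a_v}^2\le\frac{\mu(U)}{400n}.
\end{equation}

The path from a root to $v$ is a stem with at most $2n$ nodes and $\mu\le3$. By Cauchy--Schwarz and~\eqref{eq:good}, its nodes other than $u$ contribute at most $\sqrt{6/400}<1/8$ in absolute value to $\ip{a_u}{x_v}$. This gives the bounds in i). Also, $|x_v|^2=\sum_{u\preceq v}\ip{a_u}{x_v}\le4n$. It remains to prove iii).

\medskip\noindent\emph{Step 1: the potential.}
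Let $\Y$ be the cone of nonnegative vectors $y$, indexed by nodes, with $y_v\le y_u$ whenever $u\preceq v$. Write $Ay:=\sum_vy_va_v$. For $u\in\Ss$, define the linear form
\[
w_u(y):=\begin{cases}y_u-y_{u'}&\text{if $u$ is on a spine whose next node is $u'$,}\\ y_u&\text{if $u$ is a leg or the last node of a spine.}\end{cases}
\]
These forms are nonnegative on $\Y$. Along a spine, they sum to the value of $y$ at the root.

Set $\theta:=1/(100n^2)$ and $\Lambda:=(1+\theta)\log(1+1/\theta)$, so that $1\le\Lambda=\mathcal{O}(\log n)$. For $t\ge0$, let
\[
\chi(t):=t+\frac{t+\theta}{\Lambda}\log\Big(1+\frac t\theta\Big).
\]
Then $\chi(0)=0$, $\chi(1)=2$, $\chi'\ge1$, and $\chi''(t)=1/(\Lambda(t+\theta))$. Define
\[
F(y):=\frac1n\sum_v\chi(y_v)+\sum_{u\in\Ss}\chi(w_u(y)),\qquad H(x):=\min_{y\in\Y}\ F(y)+|x-Ay|^2 .
\]
The minimum exists because $F$ is coercive. The function $H$ is finite, nonnegative, and convex on $\R^d$. Moreover,
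\begin{equation}\label{eq:mass}
\frac1n\sum_vy_v+\sum_{v\text{ root}}y_v\ \le\ \frac1n\sum_vy_v+\sum_{u\in\Ss}w_u(y)\ \le\ F(y),\qquad\forall y\in\Y .
\end{equation}
Let $y$ be the indicator of the path to $v$. Then $Ay=x_v$. At most two forms $w_u(y)$ are nonzero, namely at the last spine node on the path and at one leg, and each of these equals $1$. Hence $H(x_v)\le8$. By convexity, $0\le H\le8$ on $\X$.

\medskip\noindent\emph{Step 2: minimizers are sparse.}
Let $y$ be a minimizer for $x\in\X$, and let $\varrho:=x-Ay$. Then $F(y)\le8$ and $|\varrho|<3$. Suppose that the support $U$ of $y$ is nonempty. It is a stem, and $y-t\one_U\in\Y$ for small $t>0$.

Along this direction, $F$ decreases at rate at least $|U|/n+\sum_{u\in\Ss}w_u(\one_U)\ge\mu(U)$. The squared residual has derivative $2\ip{\varrho}{A\one_U}$ at $t=0$. Optimality and~\eqref{eq:good} give
\[
\mu(U)\le2|\varrho|\,|A\one_U|\le6\sqrt{|U|}+0.12\,\mu(U).
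\]
Thus $|U|/n\le\mu(U)\le7\sqrt{|U|}$, which implies
\begin{equation}\label{eq:sparse}
|U|\le49n^2,\qquad\mu(U)\le49n .
\end{equation}

\medskip\noindent\emph{Step 3: curvature.}
Take $x,x'\in\X$, with minimizers $y,y'$ and residuals $\varrho,\varrho'$. Let $U$ now be the union of their supports. By~\eqref{eq:sparse}, $\theta|U|\le1$ and $\theta\mu(U)\le1$. Put $\Delta:=y-y'$ and $\bar y:=y+y'+\theta\one_U\in\Y$. Define
\[
E_1:=\frac1n\sum_{v\in U}\frac{\Delta_v^2}{\bar y_v},\qquad
E_2:=\sum_{v\in\Ss\cap U}\frac{w_v(\Delta)^2}{w_v(y+y')+\theta}.
\]
The point $(y+y')/2$ is feasible for $(x+x')/2$. The formula for $\chi''$ therefore yields
\begin{equation}\label{eq:gap}
\frac{H(x)+H(x')}2-H\Big(\frac{x+x'}2\Big)\ge\frac{|\varrho-\varrho'|^2}4+\frac{E_1+E_2}{8\Lambda}.
\end{equation}

Fix $u\in\Ss$, and decompose
\begin{equation}\label{eq:split}
\ip{a_u}{x-x'}=\ip{a_u}{\varrho-\varrho'}+|a_u|^2\Delta_u+\sum_{v\ne u}\ip{a_u}{a_v}\Delta_v .
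\end{equation}
The first term is at most $2|\varrho-\varrho'|$ in absolute value.

For the second term, note that $\Delta_u$ equals $w_u(\Delta)$ if $u$ is a leg, and is a telescoping sum of forms $w_v(\Delta)$ if $u$ is on a spine. Also, $w_v(\Delta)=0$ for $v\notin U$. By Cauchy--Schwarz and~\eqref{eq:mass},
\[
\Delta_u^2\le\Big(\sum_{v\in\Ss\cap U}|w_v(\Delta)|\Big)^2\le E_2\big(F(y)+F(y')+\theta|U|\big)\le17E_2 .
\]

For the third term, write $\bar y=\int_0^\infty\one_{U_t}\,dt$ with $U_t:=\{v:\bar y_v>t\}$. Every nonempty $U_t$ is a stem. By~\eqref{eq:good} and~\eqref{eq:mass},
\[
\sum_{v\ne u}\bar y_v\ip{a_u}{a_v}^2\le\frac1{400n}\int_0^\infty\mu(U_t)\,dt\le\frac{F(y)+F(y')+\theta\mu(U)}{400n}\le\frac1n .
\]
By Cauchy--Schwarz, the third term is at most $\sqrt{E_1}$ in absolute value.

Combining these three bounds with~\eqref{eq:gap} and~\eqref{eq:split} shows that $c\Lambda H$ satisfies~\eqref{eq:mid} with $g=a_u$, for a suitable absolute constant $c$. The function $|x|^2/(2n)$ covers $n^{-1/2}\mathbb{B}$. Hence $h(x):=c\Lambda H(x)+|x|^2/(2n)$ covers $\G_\Ss$. Its cost is at most $8c\Lambda+2=\mathcal{O}(\log n)$. \qed

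\section{Proof of Theorem~\ref{thm:lower} and its corollaries}
Take $P=20T$ trees. We generate one task in each tree, independently across trees, and use the uniform distribution on these $P$ tasks. The tasks determine a selection $\Ss$, and their subgradients lie in $\G_\Ss$. By Proposition~\ref{prop:forest}, every realization satisfies Assumptions~\ref{as:geo} and~\ref{as:know} with $r=n^{-1/2}$, $\kappa=2\sqrt n$, and $\Gamma=c_2\log n$.

For each part, we prove the following claim: \emph{a fixed deterministic adaptation rule suffers the stated event with probability at least $0.95$ on the random task of any given tree.}

The claim implies the theorem. With probability at least $0.95$, the test tree differs from all training trees. On this event, condition on the tree indices, the training tasks, and the internal randomness of the learner. The learner becomes a fixed rule, and the test task retains its original law. The overall probability of the stated event is thus at least $0.95^2>0.9$. Some realization of the $P$ tasks attains this average.

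\begin{proof}[Proof of the claim for i)]
Take $b=2$. Condition~\eqref{eq:dim} holds if $c_1$ is small enough. Divide the steps into $n$ blocks of length $L:=\lfloor K/n\rfloor\ge K/(2n)$, and give any remaining steps the zero loss.

Start from the root $v_0$. In block $i$, let $v^+$ and $v^-$ be the children of $v_{i-1}$, and set $g_i:=(a_{v^+}-a_{v^-})/2$. With independent fair signs $\varepsilon_k$, the losses of this block are
\[
\ell^k(\phi):=\max\{0,\ 2-\varepsilon_k\ip{g_i}{\phi}\}.
\]
Let $B_i$ be the sum of the signs in the block. The spine continues to $v_i:=v^+$ if $B_i\ge0$, and to $v_i:=v^-$ otherwise. The other child is a leg.

By Proposition~\ref{prop:forest}.i), $|\ip{g_i}{x_{v_n}}|\le2$ and $B_i\ip{g_i}{x_{v_n}}\ge|B_i|/4$. The comparator $x_{v_n}$ therefore has total loss at most $2nL-\sum_i|B_i|/4$.

For a step $k$ in block $i$, let $\pi_k$ be $\ip{g_i}{\phi^k}$ clipped to $[-2,2]$. Then $\ell^k(\phi^k)\ge2-\varepsilon_k\pi_k$, and so
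\[
\Reg_K\ge Q:=\frac14\sum_{i=1}^n|B_i|-\sum_k\varepsilon_k\pi_k .
\]
Each $\pi_k$ is determined by earlier signs. The last sum thus has mean zero and variance at most $4K$. The $B_i$ are independent, with $\E B_i^2=L$, and Khintchine's inequality gives $\E|B_i|\ge\sqrt{L/2}$. It follows that $\E Q\ge\sqrt{nK}/8$, and that $Q$ has standard deviation at most $3\sqrt K$. By Chebyshev's inequality,
\[
\Pr\big(Q<\sqrt{nK}/16\big)\le2304/n\le0.05
\]
for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of the claim for ii)]
Take $b=20n^2d$ and $\gamma=1/(4n)$. If $c_1$ is small enough, then~\eqref{eq:dim} holds, and so does
\begin{equation}\label{eq:small}
2\sqrt n\cdot3\sqrt{\log(8b)/d}\le\gamma/2 .
\end{equation}
Draw a uniform root-to-leaf path $v_0,\ldots,v_n$ as the spine. Following the classical construction of~\cite{NY}, set
\[
\ell_k(\phi):=\max_{1\le i\le k}\big\{-\ip{a_{v_i}}{\phi}-i\gamma\big\},\qquad\ell:=\ell_n .
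\]
By Proposition~\ref{prop:forest}.i), $\min_\X\ell\le\ell(x_{v_n})\le-3/4$.

We may assume that the rule queries $\phi^1,\ldots,\phi^{n-1}$ and outputs $\phi^n$. Consider the auxiliary interaction in which query $k$ is answered using $\ell_k$ instead of $\ell$. There, $\phi^k$ depends only on $v_1,\ldots,v_{k-1}$. For $i\ge k$, condition on $v_1,\ldots,v_{i-1}$. Then $\phi^k$ is fixed, and $v_i$ is uniform among $b$ children. Proposition~\ref{prop:forest}.ii) and~\eqref{eq:small} give
\[
\Pr\big(|\ip{a_{v_i}}{\phi^k}|\ge\gamma/2\big)\le d/b .
\]
With probability at least $1-n^2d/b=0.95$, none of these events occurs. In that case, at each $\phi^k$, the $k$th affine piece strictly exceeds all later pieces. Hence $\ell=\ell_k$ near $\phi^k$. By induction on $k$, the auxiliary and actual interactions coincide. Finally, $\ell(\phi^n)\ge-\gamma/2-n\gamma\ge-3/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
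By~\eqref{eq:batch}, twice the number of failures in Theorem~\ref{thm:upper} is a sufficient number of tasks. Use the Gaussian variant if $A\ge5\sqrt d$, and take $s=1440d/A$ in the second range. This gives both upper bounds.

For the lower bound, choose an integer $n\ge n_0$ with $n=\mathcal{O}(A\log A)$ and $n>512c_2A\log n$. Then $\sqrt{nK}/16>\sqrt{2A\Gamma K}$. The restriction on $A$ ensures that $n\le c_1\sqrt d$. Theorem~\ref{thm:lower}.i) thus excludes every $T$ with $\log T\le c_1d/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
By the claim, a fixed rule has regret below $\sqrt{nK}/16$ on each of the $P$ independent tasks with probability at most $1/20$. It does so on at least half of them with probability at most $2^P20^{-P/2}<2^{-P}$. A union bound over $2^T\le2^P$ rules completes the proof.
\end{proof}

\section{Useful lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:md}
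Let $h$ cover $g$, and let $\phi$ attain the maximum that defines $h^*(z)$. Then $h^*(z+tg)\le h^*(z)+t\ip{g}{\phi}+t^2/2$ for all $t\in\R$. Consequently,~\eqref{eq:reg} holds.
\end{lemma}
\begin{proof}
The point $\phi$ minimizes $q:=h-\ip{\cdot}{z}$ on $\X$, and $q-\frac12\ip{g}{\cdot-\phi}^2$ is convex. The quadratic has zero derivative at $\phi$, so $\phi$ also minimizes this difference. Thus $q(x)\ge q(\phi)+\frac12\ip{g}{x-\phi}^2$, and
\[
\ip{x}{z+tg}-h(x)\le h^*(z)+t\ip{g}{\phi}+t\ip{g}{x-\phi}-\tfrac12\ip{g}{x-\phi}^2 .
\]
The last two terms sum to at most $t^2/2$, which proves the first claim. Applying it along~\eqref{eq:md} gives, for every $x\in\X$,
\[
-\alpha\sum_k\ip{g^k}{x}-h(x)\le h^*(z^K)\le-\min_\X h-\alpha\sum_k\ip{g^k}{\phi^k}+\frac{K\alpha^2}2 .
\]
By convexity of the losses, $\Reg_K\le W/\alpha+K\alpha/2=\sqrt{2WK}$.
\end{proof}

\begin{lemma}\label{lem:width}
In normalized coordinates, $|\ip{g}{x-x'}|\le\sqrt8$ for all $g\in\G$ and $x,x'\in\X$. Moreover, $\E\sigma(\xi)\le\sqrt2$ and $\|\sigma\|^2\le10$.
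\end{lemma}
\begin{proof}
Let $h_\circ$ cover $\G$, with $0\le h_\circ\le1$. The first claim follows from~\eqref{eq:mid}.

Write $I_d=\sum_i\lambda_ig_ig_i^\top$ as a convex combination with $g_i\in\G$. Then $\xi$ has the law of $\sum_i\sqrt{\lambda_i}\,\zeta_ig_i$, where the $\zeta_i$ are independent standard normal scalars. Adding one term at a time and using Lemma~\ref{lem:md}, we obtain $\E h_\circ^*(t\xi)\le h_\circ^*(0)+t^2/2\le t^2/2$. Since $\sigma\le h_\circ^*+1$, this gives $t\,\E\sigma(\xi)\le1+t^2/2$. Take $t=\sqrt2$.

Since $0\in\X$, we have $\sigma\ge0$, and $|x|^2=\sum_i\lambda_i\ip{g_i}{x}^2\le8$ on $\X$. The Gaussian Poincar\'e inequality $\operatorname{Var}\sigma(\xi)\le\E|\nabla\sigma(\xi)|^2$~\cite{BLM} then yields $\|\sigma\|^2\le2+8$.
\end{proof}

\begin{lemma}\label{lem:conj}
Let $\Z$ be $\R^d$ or a closed ball centered at $0$. Let $\Psi$ be twice continuously differentiable, with $\partial_g^2\Psi\le\beta$ on $\Z$ for some $\beta>0$. Suppose that $q(x):=\sup_{z\in\Z}\ip{x}{z}-\Psi(z)$ is bounded on $\X$, and that on $\X$ the supremum can be restricted to $\frac12\Z$. Then $\beta q$ is a DGF that covers $g$.
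\end{lemma}
\begin{proof}
The function $q$ is convex and lower semicontinuous. Let $x\pm v\in\X$ and $t:=\ip{g}{v}/\beta$. If $|v|$ is small enough, then $z\pm tg\in\Z$ for all $z\in\frac12\Z$. For such $z$,
\begin{align*}
q(x+v)+q(x-v)&\ge\ip{x+v}{z+tg}+\ip{x-v}{z-tg}-\Psi(z+tg)-\Psi(z-tg)\\
&\ge2\big(\ip{x}{z}-\Psi(z)\big)+2t\ip{g}{v}-\beta t^2 .
\end{align*}
Taking the supremum over $z$ gives $q(x+v)+q(x-v)-2q(x)\ge\ip{g}{v}^2/\beta$. Along each segment in $\X$, the function $\beta q-\frac12\ip{g}{\cdot}^2$ is thus continuous and locally midpoint convex. Hence it is convex.
\end{proof}

\begin{lemma}\label{lem:round}
Start from $\Sigma=(r^2/d)I_d$. Repeatedly replace $\Sigma$ by $(d\Sigma+gg^\top)/(d+1)$, where $g\in\G$ and $g^\top\Sigma^{-1}g>7d$. Then $\Sigma$ stays admissible, and at most $2d\log\kappa$ replacements are possible.
\end{lemma}
\begin{proof}
The initial matrix is admissible because $r\mathbb{B}\subset\G$, and each update is a convex combination. An update multiplies the determinant by
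\[
\Big(\frac d{d+1}\Big)^d\Big(1+\frac{g^\top\Sigma^{-1}g}d\Big)>\frac8e>e .
\]
The determinant starts at $(r^2/d)^d$. It never exceeds $(\operatorname{tr}\Sigma/d)^d\le(\kappa^2r^2/d)^d$.
\end{proof}

\begin{lemma}\label{lem:random}
Under~\eqref{eq:dim}, independent vectors $a_v\sim\mathcal{N}(0,I_d/d)$ satisfy~\eqref{eq:good} and Proposition~\ref{prop:forest}.ii) with positive probability.
\end{lemma}
\begin{proof}
We use the following bound from~\cite{LM}. If $Y$ is chi-squared with $j$ degrees of freedom, each of the events $Y>j+2\sqrt{j\tau}+2\tau$ and $Y<j-2\sqrt{j\tau}$ has probability at most $e^{-\tau}$. Outside the first event, $\sqrt Y\le\sqrt j+\sqrt{2\tau}$ and $Y\le2j+3\tau$.

Set $\delta:=10^{-4}$ and $m:=\delta d/n$. By~\eqref{eq:dim}, $m\ge n\log(8b)+\log(2P)$. Hence $m\ge\max\{n,5\}$, and there are at most $2Pb^n\le e^m$ nodes.

A stem with $V$ nodes and $J$ roots is specified by its roots, and by marking which of the $bV$ child slots are occupied in a breadth-first traversal. There are thus at most $P^J\binom{bV}{V-J}\le P^J(eb)^V$ such stems. Consequently,
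\begin{equation}\label{eq:count}
\sum_{U\text{ stem}}e^{-m\mu(U)}\le\sum_{V,J\ge1}(e/8)^V2^{-J}<1 .
\end{equation}
Every stem satisfies $\mu(U)\ge1$ and $|U|\le n\mu(U)$.

For the first bound in~\eqref{eq:good}, apply the tail bounds to $d|a_u|^2$ with $\tau=2m\le\delta d$. The failure probability, summed over nodes, is at most $2e^{-m}$.

For the second, note that $\sum_{v\in U}a_v$ has the law of $\sqrt{|U|/d}\,\xi$. With $\tau=2m\mu(U)$, its norm is at most
\[
\sqrt{|U|}+2\sqrt{\delta|U|\mu(U)/n}\le\sqrt{|U|}+\mu(U)/50 .
\]
By~\eqref{eq:count}, the total failure probability is at most $e^{-m}$.

For the third, condition on $a_u$ with $|a_u|^2\le2$. The sum is then $|a_u|^2/d$ times a chi-squared variable with at most $|U|\le m\mu(U)$ degrees of freedom. With $\tau=3m\mu(U)$, the sum is at most $22m\mu(U)/d\le\mu(U)/(400n)$. By~\eqref{eq:count}, the failure probability over all $u$ and $U$ is at most $e^{-m}$.

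Finally, consider all signed sums of $d$ distinct children of a common node. There are at most $e^m(2b)^d$ of them, and each has the law of $\xi$. Take $\tau=2m+d\log(2b)\le d\log(8b)$. Except with probability $e^{-m}$, all these sums have norm less than $3\sqrt{d\log(8b)}$. If ii) failed for some $q$, choosing the signs of $\ip{a_u}{q}$ would produce a sum of norm at least $3\sqrt{d\log(8b)}$.

The total failure probability is at most $5e^{-m}<1$.
\end{proof}

\end{document}
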